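# Policy Optimization for Markovian Jump Linear Quadratic Control: Inexact Directions and a Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Markovian jump linear systems (MJLS), the gradient, Gauss-Newton and natural policy gradient methods are known to converge linearly from any stabilizing controller. We prove one theorem that contains these three results, up to constant factors, and covers every descent direction. It shows that the Gauss-Newton method tolerates any relative error below 100%, and any constant-factor errors in its two preconditioning matrices. The iterates remain mean-square stabilizing, and an initial gap $\Delta_0$ is reduced to $\epsilon$ in $O(\sqrt{\Delta_0}+\log(\Delta_0/\epsilon))$ steps, with explicit constants. The square root is optimal: on a fixed three-mode system, no choice of step sizes does better under any positive relative error. For the plain gradient method, the theorem lowers the dependence on the initial cost from cubic to quadratic. The proofs rest on a new self-concordance inequality for coupled Lyapunov equations.

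## I. Introduction

Linear quadratic control is a standard test case for the policy optimization methods of reinforcement learning. Fazel et al. [2] proved global convergence of three such methods for time-invariant systems, and Bu et al. [3] refined the analysis. Jansch-Porto, Hu and Dullerud [1] established the corresponding theory for MJLS.

The guarantees in [1] depend very differently on the initial cost $\alpha$. For a fixed system, the gradient method is guaranteed to reach accuracy $\epsilon$ in $O(\alpha^3\log(\alpha/\epsilon))$ steps, and the Gauss-Newton method in $O(\log(\alpha/\epsilon))$ steps. The second bound uses the current value function as a Lyapunov function for the next controller, and this argument breaks down when the direction is perturbed. One can fall back on Euclidean smoothness and the textbook angle argument [4, Ch. 3]. That gives only $O(\alpha^5\log(\alpha/\epsilon))$, because the Gauss-Newton metric can have condition number of order $\alpha^2$.

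Inexact updates have been studied for time-invariant systems. The model-free analyses in [2], [5] require errors that are small in terms of the problem data and the target accuracy. Robustness to small additive errors is shown in [6], [7]. We know of no earlier work that determines the complexity under errors of constant relative size, even for one mode.

This paper determines it. For a fixed system, the bounds compare as follows.

| Direction | From [1] | This paper |
|---|---|---|
| Gauss-Newton, relative error $\delta\in(0,1)$ | not covered | $O(\sqrt\alpha+\log\frac1\epsilon)$; exponent optimal for all step sizes |
| Gauss-Newton, preconditioners known within constant factors | not covered | $O(\sqrt\alpha+\log\frac1\epsilon)$ |
| Gradient | $O(\alpha^3\log\frac\alpha\epsilon)$ | $O(\alpha^2+\log\frac1\epsilon)$; exponent attained by exact line search |
| Exact Gauss-Newton | linear rate | also quadratic, with an explicit constant |

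The main tool is a bound on the relative change of the state correlation, measured in the Gauss-Newton metric. Its constant involves no system matrix, dimension or stability margin. It plays the role that self-concordance plays in convex optimization [8], and our step size is modeled on the damped Newton step of that theory. One difference is that only the error in the direction needs to be damped.

## II. Background and Problem Formulation

### A. Notation

As in [1], capital letters denote tuples $V=(V_1,\dots,V_{N_s})$ of matrices indexed by the modes. Products, inverses and the order $\preceq$ act componentwise. We write
$$\langle V,S\rangle=\sum_i\operatorname{tr}(V_i^TS_i),\qquad \|V\|_2^2=\langle V,V\rangle,\qquad \|V\|_{\max}=\max_i\|V_i\|,$$
and $\Lambda_{\min}(V)=\min_i\sigma_{\min}(V_i)$.

Let $\omega(t)$ be the mode at time $t$. For a random sequence $y$, the sequence $V_{\omega(t)}y_t$ is denoted by $Vy$. For $W\succ0$ we set
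$$(y,z)_W=\mathbb E\sum_{t\ge0}y_t^TW_{\omega(t)}z_t,\qquad \|y\|_W^2=(y,y)_W,$$
and we drop the subscript when $W=I$.

### B. Markovian Jump Linear Quadratic Control

Consider
$$x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t,\qquad u_t=-K_{\omega(t)}x_t,\qquad C(K)=\|x\|_Q^2+\|u\|_R^2 .$$
The finite Markov chain $\omega$ has transition probabilities $p_{ij}$ and initial law $\pi$, and it is independent of $x_0$. Put $\Sigma_i=\pi_i\mathbb E[x_0x_0^T]$.

We keep the assumptions of [1]: $Q,R,\Sigma\succ0$, and the set $\mathbb K$ of mean-square stabilizing gains is nonempty. Let $K^*$ be the optimal gain and $\Delta(K)=C(K)-C(K^*)$.

For $K\in\mathbb K$, let $x^K$ be the closed-loop state, and define
$$\Gamma=A-BK,\qquad \mathcal E_i(V)=\sum_jp_{ij}V_j,\qquad \mathcal L(V)=\Gamma^T\mathcal E(V)\Gamma .$$
The value matrices solve $P^K=Q+K^TRK+\mathcal L(P^K)$. We also set
$$X_i^K=\sum_{t\ge0}\mathbb E\big[x^K_t(x^K_t)^T\mathbf 1_{\omega(t)=i}\big],\qquad \Psi^K=R+B^T\mathcal E(P^K)B,\qquad L^K=\Psi^KK-B^T\mathcal E(P^K)A .$$
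The superscript is omitted when $K$ is clear. Telescoping gives
$$\langle V-\mathcal L(V),X\rangle=\langle V,\Sigma\rangle \tag{1}$$
for every symmetric $V$. Our bounds use the constants
$$\mu=\Lambda_{\min}(\Sigma),\quad q=\Lambda_{\min}(Q),\quad r=\Lambda_{\min}(R),\quad \nu=\mu q,\quad \chi=\|X^{K^*}\|_{\max}/\mu .$$

**Proposition 1** ([1, Sec. II, Lemmas 1 and 3, Appendix A]). *The set $\mathbb K$ is open, the sublevel sets of $C$ are compact, and $L^{K^*}=0$. For $K\in\mathbb K$,*
$$\nabla C(K)=2LX,\qquad X\succeq\mu I,\qquad \|P\|_{\max}\le C(K)/\mu,\qquad \sum_i\operatorname{tr}X_i\le C(K)/q .$$
*If also $K'=K+E\in\mathbb K$, then*
$$C(K')-C(K)=2(Ex^{K'},Lx^{K'})+\|Ex^{K'}\|_\Psi^2 . \tag{2}$$
*Finally,*
$$\Delta(K)\le\chi\mu\,\langle\Psi^{-1}L,L\rangle . \tag{3}$$

### C. Problem Setup: Admissible Directions

At $K\in\mathbb K\setminus\{K^*\}$, choose a weight $W$ with $\Psi\preceq W\preceq\beta\Psi$. Define
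$$\langle E,F\rangle_K=(Ex^K,Fx^K)_W=\langle WEX,F\rangle,\qquad G=-W^{-1}L,\qquad \lambda=\|G\|_K .$$
For $W=\Psi$, the direction $G$ is the Gauss-Newton direction. When $W$ is a multiple of $I$, it is the natural gradient direction. The slope of a descent direction $D$ is measured by
$$\sigma^2=-\tfrac12\langle\nabla C(K),D\rangle=\langle G,D\rangle_K .$$

We call $D$ **$\kappa$-admissible** if
$$\|D\|_K^2\le\sigma^2\qquad\text{and}\qquad\lambda^2\le\kappa\sigma^2 . \tag{4}$$
By the Cauchy-Schwarz inequality, this forces $\sigma\le\lambda$.

Every descent direction is admissible after rescaling. Indeed, if it makes the angle $\theta<\pi/2$ with $G$, then the orthogonal projection of $G$ onto it satisfies (4) with $\kappa=1/\cos^2\theta$.

## III. Optimization Landscape and Cost Properties

The difficulty in using (2) is that it involves the state of the new controller. We therefore compare $x^{K'}$ with $x^K$. The first lemma is the key step. Its proof uses the parallel sum of Anderson and Duffin [9].

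**Lemma 1.** *Let $K\in\mathbb K$. If $Y\succeq0$ and $Y\succeq\mathcal L(Y)$, then*
$$\langle YP^{-1}Y,X\rangle\le\frac4\nu\,\langle Y,\Sigma\rangle^2 .$$

*Proof.* For $s>0$, define a symmetric tuple $V^s$ by
$$v^TV_i^sv=\min_z\big[(v-z)^TY_i(v-z)+s\,z^TP_iz\big].$$
Then $V^s\preceq Y$, and the minimizer is $z=J_i^sv$, where $J^s=(Y+sP)^{-1}Y$.

Use $\Gamma_iz$ as a candidate in the minimum that defines $(\Gamma_iv)^TV_j^s(\Gamma_iv)$, and average over $j$ with weights $p_{ij}$. Since $\mathcal L(Y)\preceq Y$ and $\mathcal L(P)\preceq P-qI$, we get
$$v^T\mathcal L_i(V^s)v\le(v-z)^T\mathcal L_i(Y)(v-z)+s\,z^T\mathcal L_i(P)z\le v^TV_i^sv-sq|z|^2 .$$
Thus $V^s-\mathcal L(V^s)\succeq sq\,(J^s)^TJ^s$. By (1), for every mode $i$ and every $s>0$,
$$sq\operatorname{tr}\big(J_i^sX_i(J_i^s)^T\big)\le\langle V^s,\Sigma\rangle\le\langle Y,\Sigma\rangle . \tag{5}$$

Now fix $i$. By simultaneous diagonalization, there are a basis $f_1,\dots,f_d$ of the state space and numbers $s_l\ge0$ such that
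$$P_i=\sum_lf_lf_l^T,\qquad Y_i=\sum_ls_lf_lf_l^T .$$
It follows that
$$Y_iP_i^{-1}Y_i=\sum_ls_l^2f_lf_l^T,\qquad f_l^TJ_i^s=\frac{s_l}{s_l+s}\,f_l^T .$$
When $s_l>0$, we apply (5) with $s=s_l$ and obtain
$$\tfrac14f_l^TX_if_l=f_l^TJ_i^{s_l}X_i(J_i^{s_l})^Tf_l\le\frac{|f_l|^2}{s_lq}\,\langle Y,\Sigma\rangle .$$
Multiply by $4s_l^2$ and sum over $l$ and $i$. This gives
$$\langle YP^{-1}Y,X\rangle\le\frac4q\,\langle Y,\Sigma\rangle\sum_i\operatorname{tr}Y_i .$$
The last sum is at most $\langle Y,\Sigma\rangle/\mu$. ∎

**Lemma 2** (self-concordance). *Let $K$ and $K'=K+E$ be in $\mathbb K$. Then every tuple $V$ satisfies*
$$\|V(x^{K'}-x^K)\|\le\frac4{\sqrt\nu}\,\|Ex^{K'}\|_{\Psi^K}\,\|Vx^K\| .$$

*Proof.* Put $y=x^{K'}-x^K$ and $w=-BEx^{K'}$. Both sequences are square summable, and
$$y_0=0,\qquad y_{t+1}=\Gamma_{\omega(t)}y_t+w_t .$$
Let $Z_i=\sum_t\mathbb E[y_ty_t^T\mathbf 1_{\omega(t)=i}]$, and let $\rho\ge0$ be minimal with $Z\preceq\rho^2X$. It suffices to prove $\rho\le4\|Ex^{K'}\|_\Psi/\sqrt\nu$.

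Choose $i$ and $v$ with $v^TX_iv=1$ and $v^TZ_iv=\rho^2$. Let $S$ equal $vv^T$ in mode $i$ and zero in the other modes, and put $Y=\sum_{t\geq0}\mathcal L^t(S)$. Then $Y\succeq0$ and $Y-\mathcal L(Y)=S$. By (1), $\langle Y,\Sigma\rangle=1$.

The Markov property gives
$$\mathbb E\big[y_t^T\mathcal L_{\omega(t)}(Y)y_t\big]=\mathbb E\big[(y_{t+1}-w_t)^TY_{\omega(t+1)}(y_{t+1}-w_t)\big].$$
Summing over $t$ and using $y_0=0$, we find
$$\rho^2=\langle Y-\mathcal L(Y),Z\rangle=\mathbb E\sum_t\big[2y_{t+1}^TY_{\omega(t+1)}w_t-w_t^TY_{\omega(t+1)}w_t\big].$$
Drop the second term and apply the Cauchy-Schwarz inequality with weight $P_{\omega(t+1)}$:
$$\rho^2\le2\,\langle YP^{-1}Y,Z\rangle^{1/2}\Big(\mathbb E\sum_tw_t^TP_{\omega(t+1)}w_t\Big)^{1/2}.$$
By Lemma 1, the first square root is at most $2\rho/\sqrt\nu$. The second is at most $\|Ex^{K'}\|_\Psi$, because $B^T\mathcal E(P)B\preceq\Psi$. ∎

As a first consequence, $\mathbb K$ contains an analogue of the Dikin ellipsoid around each of its points.

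**Corollary 1.** *If $K\in\mathbb K$ and $\rho:=4\langle\Psi EX,E\rangle^{1/2}/\sqrt\nu<1$, then $K+E\in\mathbb K$ and $X^{K+E}\preceq(1-\rho)^{-2}X^K$.*

*Proof.* Suppose first that $K'=K+E\in\mathbb K$. Lemma 2 with $V=\Psi^{1/2}E$ gives $\|Ex^{K'}\|_\Psi\le\|Ex^K\|_\Psi/(1-\rho)$. A second application gives $\|Vx^{K'}\|\le\|Vx^K\|/(1-\rho)$ for all $V$, which is the matrix bound.

The same bound holds at every stabilizing point of the segment $[K,K+E]$, so the cost is bounded on those points. By Proposition 1, they form an open and closed subset of the segment. Hence they fill it. ∎

## IV. Algorithms and Convergence

### A. General Descent Directions

Let $D$ be $\kappa$-admissible at $K$, and consider $K'=K+\eta D$. Define
$$\eta^-=\Big(1+16\,\sigma\sqrt{\tfrac{\kappa-1}{\nu}}\Big)^{-1}\ \le\ \eta^+=\Big(1+16\sqrt{\tfrac{\lambda^2-\sigma^2}{\nu}}\Big)^{-1}.$$
The step $\eta^-$ requires only $\kappa$, $\nu$ and the slope along $D$. Both steps equal $1$ when $\kappa=1$.

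In the next two lemmas we use
$$a=\sigma^2/\|D\|_K^2\ge1,\qquad E=aD,\qquad F=E-G,\qquad \phi=\|F\|_K .$$
Here $E$ is the orthogonal projection of $G$ onto $D$. Therefore
$$\langle E,F\rangle_K=0,\qquad \|E\|_K^2=a\sigma^2,\qquad \phi^2=\lambda^2-a\sigma^2\le\min\{\lambda^2-\sigma^2,\ (\kappa-a)\sigma^2\}. \tag{6}$$

We first show that the update preserves stability.

**Lemma 3.** *If $0<\eta\le\eta^+$, then $K'\in\mathbb K$ and*
$$C(K)-C(K')\ge\eta\,\xi^2,\qquad\text{where }\ \xi=\|Ex^{K'}\|_W/\sqrt a .$$

*Proof.* Assume first that $K'\in\mathbb K$. Write
$$x=x^K,\qquad x'=x^{K'},\qquad \tau=\eta/a,\qquad s=\|Ex'\|_W,\qquad \rho=4\tau s/\sqrt\nu .$$
Since $K'-K=\tau E$ and $\Psi\preceq W$, Lemma 2 gives
$$\|V(x'-x)\|_W\le\rho\|V\|_K\qquad\text{for all }V. \tag{7}$$
Substituting $L=-W(E-F)$ into (2) yields
$$C(K')-C(K)\le-(2\tau-\tau^2)s^2+2\tau(Ex',Fx')_W .$$

By (7) with $V=E$, the sine of the angle between the sequences $Ex$ and $Ex'$ is at most $\rho$. By (6), $Fx$ is orthogonal to $Ex$. Hence $|(Ex',Fx)_W|\le\rho s\phi$. By (7) with $V=F$, we also have $|(Ex',F(x'-x))_W|\le\rho s\phi$. Consequently
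$$C(K')-C(K)\le-\tau s^2\Big(2-\tau-\frac{16\tau\phi}{\sqrt\nu}\Big)\le-\tau s^2=-\eta\xi^2 ,$$
where the second inequality uses $\tau\le\eta^+$ and (6).

In particular, every stabilizing point of the segment $[K,K+\eta^+D]$ has cost at most $C(K)$. These points form an open and closed subset of the segment by Proposition 1. Thus the whole segment is stabilizing. ∎

Next we compare the decrease with the remaining gap.

**Lemma 4.** *Write $\Delta=\Delta(K)$. If $0<\eta\le\eta^+$, then*
$$C(K)-C(K')\ge\frac{\eta\,\Delta}{4\kappa\beta\chi}. \tag{8}$$
*If $\eta^-\le\eta\le\eta^+$, then*
$$C(K)-C(K')\ge\frac1\kappa\left(\frac{4\beta\chi}{\Delta}+34\sqrt{\frac{\beta\chi}{\nu\Delta}}\right)^{-1}. \tag{9}$$

*Proof.* Keep the notation of the previous proof, and define $e$ by $\eta=(1+16e/\sqrt\nu)^{-1}$. Then $e\ge\phi$. Since $\rho\le4\eta\xi/\sqrt\nu$, we also have $\rho e\le\xi/4$.

By (7), $\|E\|_K\le s+\rho\|E\|_K$, which means $\sigma\le\xi+\rho\sigma$. Multiplying by $z/\sigma$ gives
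$$z\le\Big(\frac z\sigma+\frac14\Big)\xi\qquad\text{for }0\le z\le e. \tag{10}$$
Now use (7) with $V=F$, followed by (10) with $z=\phi$ and (6):
$$\|Gx'\|_W\le s+\phi+\rho\phi\le\Big(\sqrt a+\sqrt{\kappa-a}+\tfrac12\Big)\xi\le2\sqrt\kappa\,\xi .$$
On the other hand, $X^{K'}\succeq\mu I$ and (3) imply
$$\|Gx'\|_W^2\ge\mu\langle W^{-1}L,L\rangle\ge\frac\Delta{\beta\chi}. \tag{11}$$
Hence $\xi^2\ge\Delta/(4\kappa\beta\chi)$, and Lemma 3 gives (8).

If $\eta\ge\eta^-$, then $e\le\sigma\sqrt{\kappa-1}$. By (10) with $z=e$,
$$16e\le(16\sqrt{\kappa-1}+4)\,\xi\le17\sqrt\kappa\,\xi .$$
Therefore
$$\frac1{\eta\xi^2}=\frac1{\xi^2}+\frac{16e}{\sqrt\nu\,\xi^2}\le\frac1{\xi^2}+\frac{17\sqrt\kappa}{\sqrt\nu\,\xi}.$$
Inserting the lower bound on $\xi$ proves (9). ∎

We can now state the main result. Exact line search means minimizing $C(K+\eta D)$ over all $\eta\ge0$ that give a stabilizing gain. An iteration stops if it reaches $K^*$.

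**Theorem 1.** *Let $K^0\in\mathbb K$ and $K^{n+1}=K^n+\eta_nD^n$. Suppose that $D^n$ is $\kappa_n$-admissible at $K^n$ for some weight with $\Psi^{K^n}\preceq W^n\preceq\beta\Psi^{K^n}$. Write $\Delta_n=\Delta(K^n)$.*

1. *If $0<\eta_n\le\eta_n^+$, then all iterates are stabilizing and*
$$\Delta_{n+1}\le\Big(1-\frac{\eta_n}{4\kappa_n\beta\chi}\Big)\Delta_n .$$
2. *Suppose that each $\eta_n$ lies in $[\eta_n^-,\eta_n^+]$ or is found by exact line search. For $0<\epsilon<\Delta_0$, we have $\Delta_n\le\epsilon$ as soon as*
$$\sum_{j<n}\frac1{\kappa_j}\ \ge\ 68\sqrt{\frac{\beta\chi\Delta_0}{\nu}}+4\beta\chi\log\frac{\Delta_0}\epsilon . \tag{12}$$

*Under exact line search, the $D^j$ may be arbitrary descent directions. In that case $1/\kappa_j$ is replaced by the squared cosine of the angle between $D^j$ and $G$ at $K^j$.*

*Proof.* Statement 1 follows from Lemma 3 and (8) by induction.

For Statement 2, let
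$$\Phi(z)=68\sqrt{\beta\chi z/\nu}+4\beta\chi\log z .$$
Exact line search decreases the cost at least as much as the step $\eta_j^-$, so (9) holds in both cases. Suppose that $\Delta_n>\epsilon$. By (9) and the concavity of $\Phi$,
$$\frac1{\kappa_j}\le\Phi'(\Delta_j)(\Delta_j-\Delta_{j+1})\le\Phi(\Delta_j)-\Phi(\Delta_{j+1})\qquad(j<n).$$
Summing contradicts (12). The final assertion holds because exact line search is unaffected by rescaling $D^j$. ∎

**Remark 1.** Backtracking avoids the need to know $\kappa$ and $\nu$. Halve $\eta$, starting from $1$, until the cost drops by at least $\eta\sigma^2/2$. If $\eta\le(1+16\lambda/\sqrt\nu)^{-1}$, then (10) with $z=\sigma$ gives $\xi\ge4\sigma/5$, so the test is passed. The accepted step therefore gains at least $\lambda^2/[4\kappa(1+16\lambda/\sqrt\nu)]$. As in (11), $\lambda^2\ge\Delta/(\beta\chi)$. Hence (12) holds with $128$ in place of $68$. Rejected trial gains need not be stabilizing.

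### B. Gauss-Newton and Natural Policy Gradient Methods

For the exact methods we have $D=G$, $\kappa=1$ and $\eta^+=1$. Also $\|Gx'\|_W=\xi$, so the factor $4$ in (8) can be dropped. The choices $W=\Psi$ and $W=\|\Psi\|_{\max}I$ then give the rates in Theorems 2 and 3 of [1]. Theorem 1 extends both methods to large errors.

**Corollary 2.** *In each case below, all iterates are stabilizing, and $\Delta_n\le\epsilon$ for*
$$n\ge\kappa\left(68\sqrt{\beta\chi\Delta_0/\nu}+4\beta\chi\log(\Delta_0/\epsilon)\right).$$

1. *(Inexact preconditioners.) At each iterate we have estimates $\Psi\preceq W\preceq\beta\Psi$ and $X\preceq\hat X\preceq\kappa X$. We take the step $\eta^-$ along $D=-\frac12W^{-1}\nabla C(K)\hat X^{-1}$.*
2. *(Inexact directions.) At each iterate we have $\hat G$ with $\|\hat G-G\|_K\le\delta\|G\|_K$, where $\delta<1$. Either we use exact line search along $\hat G$, and $\kappa=1/(1-\delta^2)$. Or we take the step $\eta^-$ along $D=\hat G/(1+\delta)$, and $\kappa=(1+\delta)/(1-\delta)$.*

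*Proof.* In Case 1 we have $D=GX\hat X^{-1}$. Condition (4) follows from $\hat X^{-1}X\hat X^{-1}\preceq\hat X^{-1}$ and $X\hat X^{-1}X\succeq X/\kappa$.

In Case 2, the angle between $\hat G$ and $G$ is acute and has sine at most $\delta$. This settles exact line search. Moreover, the ball of radius $\delta\lambda$ around $G$ lies in the ball with diameter $[0,(1+\delta)G]$. Hence $\|\hat G\|_K^2\le(1+\delta)\langle G,\hat G\rangle_K$. Together with $\langle G,\hat G\rangle_K\ge(1-\delta)\lambda^2$, this gives (4). ∎

The range $\delta<1$ cannot be enlarged, since $\delta=1$ permits $\hat G=0$.

Lemma 1 also improves the guarantee for the exact Gauss-Newton method. Its quadratic convergence is classical for one mode, with a constant that depends on the dynamics [3], [10]. The following constant depends only on $\nu$.

**Proposition 2.** *For every $K\in\mathbb K$, the update $K^+=K-\Psi^{-1}L$ satisfies $\Delta(K^+)\le64\,\Delta(K)^2/\nu$.*

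*Proof.* Since $\Delta(K^+)\le\Delta(K)$, we may assume $\Delta(K)\le\nu/64$. Use a star for quantities at $K^*$. By (2),
$$\Delta(K')=\|(K'-K^*)x^{K'}\|_{\Psi^*}^2\qquad(K'\in\mathbb K).$$
Lemma 2, applied at $K^*$, therefore gives $X^*\preceq4X^K$ and $X^{K^+}\preceq\frac94X^*$.

Let $Y=P^K-P^*$. Completing the square in the Riccati equation gives
$$Y-\mathcal L(Y)=(K-K^*)^T\Psi^*(K-K^*),$$
where $\mathcal L$ is taken at $K$. So $Y\succeq0$ and $\Psi^*\preceq\Psi$, and Lemma 1 applies with $\langle Y,\Sigma\rangle=\Delta(K)$.

Because $L^{K^*}=0$, the error $E=K^+-K^*$ satisfies $\Psi E=B^T\mathcal E(Y)(A-BK^*)$. As in the proof of Lemma 2,
$$\|Ex^*\|_\Psi^2=\mathbb E\sum_t(BEx^*)_t^TY_{\omega(t+1)}x^*_{t+1}\le\|Ex^*\|_\Psi\,\langle YP^{-1}Y,X^*\rangle^{1/2}.$$
Hence
$$\Delta(K^+)\le\tfrac94\|Ex^*\|_\Psi^2\le9\langle YP^{-1}Y,X^K\rangle\le36\,\Delta(K)^2/\nu .\qquad∎$$

### C. Policy Gradient Method

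The gradient method corresponds to scalar preconditioners. For $c\ge C(K)$, put
$$\psi(c)=\|R\|_{\max}+\|B\|_{\max}^2\,c/\mu,\qquad\beta(c)=\psi(c)/r,\qquad\kappa(c)=1+c/\nu .$$
By Proposition 1, the choices $W=\psi(c)I$ and $\hat X=(c/q)I$ satisfy the hypotheses of Case 1 of Corollary 2, with $\beta(c)$ and $\kappa(c)$.

Completing the square shows that $L^T\Psi^{-1}L\preceq P$, so $\lambda^2\le\langle P,X\rangle\le c^2/\nu$. Take $c=\alpha=C(K^0)$. Statement 1 of Theorem 1 then allows the constant step $\eta=(1+16\alpha/\nu)^{-1}$. This is a gradient step of order $\alpha^{-3}$, with a rate of the same order as in Theorem 1 of [1]. Statement 2 gives more.

**Corollary 3.** *Let $c_n=C(K^n)$ and $c_*=C(K^*)$. Run $K^{n+1}=K^n-\gamma_n\nabla C(K^n)$ from $K^0\in\mathbb K$, either with exact line search or with*
$$\gamma_n=\frac{q}{2c_n\psi(c_n)}\left(1+\frac{8\|\nabla C(K^n)\|_2}{\sqrt{\mu\nu\,\psi(c_n)}}\right)^{-1}.$$
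*Then all iterates are stabilizing, and $\Delta_n\le\epsilon$ for*
$$n\ge4\chi\kappa(c_0)\beta(c_0)+68\,\kappa(c_0)\sqrt{\frac{\beta(c_0)\chi\Delta_0}{\nu}}+4\chi\kappa(c_*)\beta(c_*)\log\frac{\Delta_0}\epsilon .$$
*For a fixed system, this bound is $O(c_0^2+\log(1/\epsilon))$.*

*Proof.* The displayed step is $\eta^-$ for the choice $c=c_n$. The product $\kappa(c)\beta(c)$ is convex, so
$$\kappa(c_n)\beta(c_n)\le\kappa(c_*)\beta(c_*)+\kappa(c_0)\beta(c_0)\,\Delta_n/\Delta_0 .$$
By (9), we have $(\Delta_n-\Delta_{n+1})f(\Delta_n)\ge1$, where
$$f(z)=\frac{4\chi\kappa(c_0)\beta(c_0)}{\Delta_0}+34\,\kappa(c_0)\sqrt{\frac{\beta(c_0)\chi}{\nu z}}+\frac{4\chi\kappa(c_*)\beta(c_*)}z .$$
Since $f$ is decreasing, $\Delta_n>\epsilon$ implies $n<\int_\epsilon^{\Delta_0}f(z)\,dz$. This integral is at most the stated bound. ∎

## V. Worst-Case Examples

We first show that the square-root term in (12) is necessary.

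**Proposition 3.** *There is a scalar MJLS with three modes and $\nu=\chi=1$ that has the following properties for every $\beta\ge1$, with a suitable weight $\Psi\preceq W\preceq\beta\Psi$.*

1. *Let $\delta\in(0,1)$. There are initial gains with arbitrarily large $\Delta_0$, and directions with relative error at most $\delta$, for which every step-size sequence with stabilizing iterates needs at least $\delta\sqrt{\beta\Delta_0}/36$ steps to reach the gap $\Delta_0/5$.*
2. *Let $\kappa\ge9$. There are initial gains with arbitrarily large $\Delta_0$, and descent directions with $\cos^2\theta\ge1/\kappa$, for which exact line search needs at least $\kappa\sqrt{\beta\Delta_0}/1300$ steps to reach that gap.*

*Proof.* Take $p_{ii}=1$, $A_i=0$, $B=(0,1,1)$ and $Q_i=R_i=\Sigma_i=1$. Then $K^*=0$, and stability means $|K_2|,|K_3|<1$. We have $X_1=\Psi_1=1$. For $i=2,3$, we have $X_i=1/(1-K_i^2)$ and $\Psi_i=2X_i$. With $W=(\beta,2X_2,2X_3)$,
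$$\Delta(K)=K_1^2+2X_2+2X_3-4,\qquad G=-(K_1/\beta,\ K_2,\ K_3),$$
$$\|D\|_K^2=\beta D_1^2+2X_2^2D_2^2+2X_3^2D_3^2 .$$

Start at $K^0=(m,\,1-h/2,\,1-h/2)$, where $h$ is a constant multiple of $1/m$ chosen below. For large $m$, we have $h\le1/2$ and $\Delta_0<5m^2/4$. Reaching the gap $\Delta_0/5$ then requires $K_1<m/2$. We only need to specify the directions while $K_1\ge m/2$.

Write $\{j,l\}=\{2,3\}$ with $K_j\ge K_l$. For a parameter $\zeta\in(0,1]$, use
$$D_1=-\zeta K_1/\beta,\qquad D_j=-K_j,\qquad D_l=K_j .$$
This direction preserves $K_2+K_3=2-h$. On that plane, stability forces $K_2,K_3\in(1-h,1)$. Hence $X_l\le4/(3h)$, and every permitted step satisfies $\eta<2h$.

*Statement 1.* Take $\zeta=1$ and $h=8\sqrt\beta/(\delta m)$. Then
$$\|D-G\|_K=\sqrt2\,X_l(K_j+K_l)\le\frac4h=\frac{\delta m}{2\sqrt\beta}\le\delta\lambda .$$
Each step lowers $K_1$ by at most $2hm/\beta=16/(\delta\sqrt\beta)$. So at least $\delta\sqrt\beta\,m/32\ge\delta\sqrt{\beta\Delta_0}/36$ steps are needed.

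*Statement 2.* Take $\zeta=3/\sqrt\kappa$ and $h=4\sqrt\beta/m$. Put $u=K_1^2/\beta$ and $v=2(X_j^2-X_l^2)K_j^2\ge0$. Since $2X_l^2\le4/h^2\le u$,
$$\langle G,D\rangle_K\ge\zeta u+v,\qquad\max\{\|D\|_K^2,\lambda^2\}\le3u+v .$$
Thus $\cos\theta\ge\zeta/3=1/\sqrt\kappa$.

Regard $b=2X_2+2X_3$ as a function of $z=(K_2-K_3)/2$. It is even, and $b''\ge16/h^3$. Let $z_+$ be the value of $z$ after exact line search. Stationarity gives
$$K_j|b'(z_+)|\le2\zeta m^2/\beta=32\zeta/h^2,$$
so $|z_+|\le4\zeta h$. Since initially $z=0$, every step satisfies $\eta\le16\zeta h$. It lowers $K_1$ by at most $16\zeta^2hm/\beta=576/(\kappa\sqrt\beta)$. So at least $\kappa\sqrt\beta\,m/1152\ge\kappa\sqrt{\beta\Delta_0}/1300$ steps are needed. ∎

On this system, the exact Gauss-Newton method reaches $K^*$ in one step. Statement 1 shows that any fixed relative error can raise the count to order $\sqrt{\Delta_0}$. Statement 2 shows that the first term of (12) has the correct joint dependence on $\kappa$, $\beta$ and $\Delta_0$.

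The exponent in Corollary 3 is also attained.

**Proposition 4.** *There is a scalar MJLS with two modes, and there are initial gains of arbitrarily large cost, for which the gradient method with exact line search needs $\Omega(C(K^0)^2)$ steps to reach the gap $\Delta_0/5$.*

*Proof.* Take $p_{12}=p_{21}=1$, $A_i=0$ and $B_i=Q_i=R_i=\Sigma_i=1$. Then $\mathbb K=\{|K_1K_2|<1\}$ and
$$C(K)=\frac{2(1+K_1^2)(1+K_2^2)}{1-K_1^2K_2^2},\qquad\partial_1C=\frac{4K_1(1+K_2^2)^2}{(1-K_1^2K_2^2)^2},$$
with the symmetric formula for $\partial_2C$.

Let $g(z)=z/(1+z^2)^2$. For large $m$, start at $K_1=m$ and at a value $K_2\in(0,1/m)$ with $g(K_2)=g(m)$. The first gradient is then parallel to $(1,1)$. Consecutive gradients are orthogonal, so $|\partial_1C|=|\partial_2C|$ at every iterate.

Put $u=\max_i|K_i|$ and $v=\min_i|K_i|<1$. At every iterate,
$$v/4\le g(v)=g(u)\le u^{-3}.$$
In particular, $C(K^0)=(2+o(1))m^2$.

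Each step preserves either $K_1+K_2$ or $K_1-K_2$. The new values therefore satisfy $u_+\ge u-v-v_+$. While $u\ge m/2\ge4$, this gives first $u_+\ge u/2$ and then
$$u_+\ge u-36u^{-3}\ge u-288/m^3 .$$
Since $\Delta(K)\ge2u^2$, reaching the gap $\Delta_0/5$ requires $u<m/2$. This takes at least $m^4/576$ steps. ∎

## VI. Conclusion and Future Work

The state correlation of an MJLS satisfies a self-concordance inequality in the Gauss-Newton metric. This leads to a single convergence theorem for all descent directions, under the assumptions of [1]. With relative errors of any fixed size below one, the worst-case number of steps grows as the square root of the initial gap.

Two questions remain open. We have not shown that the dependence on $\chi$ is optimal. Also, the lower bound in Proposition 3 uses general errors in the direction, so a smaller exponent may be possible when only $\Psi$ and $X$ are inexact.

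## References

[1] J. P. Jansch-Porto, B. Hu, and G. E. Dullerud, "Policy optimization for Markovian jump linear quadratic control: Gradient-based methods and global convergence," arXiv:2011.11852, 2020.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[3] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[4] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.

[5] B. Song and A. Iannelli, "Finite-sample analysis of model-free policy gradient methods for LQR with stochastic data," arXiv:2502.19977, 2025.

[6] B. Pang and Z.-P. Jiang, "Robust reinforcement learning: A case study in linear quadratic regulation," in *Proc. AAAI*, 2021.

[7] L. Cui, Z.-P. Jiang, and E. D. Sontag, "Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem," *Systems & Control Letters*, 2024.

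[8] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[9] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, vol. 26, pp. 576–594, 1969.

[10] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, pp. 382–384, 1971.
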